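\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,array}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oW}{\overline{W}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Private Empirical Risk Minimization Below the Gaussian Width:\\
Low-Dimensional Views of the Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
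\maketitle

\begin{abstract}
We study differentially private minimization of convex Lipschitz losses over a convex set $\C\subseteq\R^p$. Talwar, Thakurta and Zhang gave excess risk bounds of the form $\tilde O(G_\C/(n\eps))$, where $G_\C$ is the Gaussian width of $\C$ and $n$ is the number of data points. We show that under $(\eps,\delta)$-differential privacy, and for every convex set, $G_\C$ can be replaced by a smaller quantity that we call the \emph{adaptive width}. It is the part of $G_\C$ that can be seen with a budget of $(n\eps)^2$ adaptively chosen linear measurements of the Gaussian vector. For symmetric sets we prove a lower bound of the same form, with the measurements fixed in advance. The two bounds determine the optimal risk up to logarithmic factors for all unconditional sets, with no dependence on $p$, and for random polytopes. The gain can be polynomial: there are polytopes in dimension $n^4$ on which our risk is $\tilde O(1/n)$, while the Gaussian width bound is vacuous and every algorithm with concentrated differential privacy has constant risk. Our algorithm is not computationally efficient.
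\end{abstract}

\section{Introduction}

Many learning procedures fit a model by minimizing its average loss on a training set, over a set of allowed models. This is \emph{empirical risk minimization} (ERM). When the training examples describe individuals, one would like the fitted model to be differentially private, and the basic question is how much loss this requirement adds. The answer depends on the set of allowed models. For instance, a predictor may be required to be a convex combination of $k$ dictionary elements, where $k$ and the dimension are both much larger than the number of examples. This paper concerns such high-dimensional problems.

\mypar{Problem definition} Let $\C\subseteq\R^p$ be a compact convex set with more than one point. Each record $d$ defines a loss $\Ls(\cdot;d)$ on $\C$ that is convex and $L$-Lipschitz in the $\ell_2$ norm. For a data set $D=(d_1,\dots,d_n)$ put $\Ls(\theta;D)=\frac1n\sum_i\Ls(\theta;d_i)$. The risk of an algorithm $\A$ with output in $\C$ is
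\[
R(\A)=\sup_D\Big(\E[\Ls(\A(D);D)]-\min_{\theta\in\C}\Ls(\theta;D)\Big).
\]
The \emph{privacy risk} $R^*(\C)$ is the least risk of an $(\eps,\delta)$-differentially private algorithm, for the worst such family of losses. Throughout,
\[
0<\eps\le1,\qquad n\eps\ge6,\qquad 0<\delta\le1/n,\qquad m=\lfloor(n\eps)^2\rfloor .
\]

For the unit ball the privacy risk is\footnote{$\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$, $\log p$ and $\log(1/\delta)$. They do not hide $\eps$, or $\log k$ for a polytope with $k$ vertices. All other implied constants are absolute.} $\tilde\Theta(L\min\{1,\sqrt p/(n\eps)\})$ \cite{BST14}. Talwar, Thakurta and Zhang \cite{TTZ14} replaced $\sqrt p$ by the Gaussian width $G_\C=\E\max_{\theta\in\C}\ip{\theta}{Z}$, where $Z$ is a standard Gaussian vector. Their main theorem, in its informal version, is the bound $O(LG_\C\log(n/\delta)/(n\eps))$. Its formal version also depends on the range of a strongly convex potential.

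The Gaussian width counts noise in all $p$ directions, even when $p$ is far larger than $n$. We show that about $m$ directions suffice. Suppose that an observer may measure $Z$ in $m$ orthogonal directions, choosing each one after seeing the earlier results, and must then name a point $\theta\in\C$. The \emph{adaptive width} $W_m(\C)$ is the largest achievable value of $\E\ip{\theta}{Z}$, when we also allow the budget $m$ to be spent on partial measurements (Definition~\ref{def:W}). It never exceeds $G_\C$.

\begin{thm}[Main theorem]\label{thm:main}
For every compact convex $\C\subseteq\R^p$ there is an $(\eps,\delta)$-differentially private algorithm $\A$ with
\[
R(\A)=O\!\left(\frac{L\,W_m(\C)}{n\eps}\Big(\log^{3/2}n\,\log(n/\delta)+\log 2p\Big)\right).
\]
\end{thm}

No potential function or smoothness is needed. Theorem~\ref{thm:utility} gives a sharper form in which $p$ does not appear. If the observer must fix the directions in advance, we get the \emph{projection width} $w_m(\C)$, the largest Gaussian width of an orthogonal projection of $\C$ of dimension at most $m$. This quantity gives a lower bound.

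\begin{thm}\label{thm:lowerintro}
If $\C=-\C$, then $R^*(\C)=\Omega\big(L\,w_m(\C)/(n\eps\log^2 m)\big)$.
\end{thm}

Thus we know the privacy risk of a symmetric set, up to logarithms, whenever adaptivity does not help the observer. This is so when $m\ge p$, since both widths then equal $G_\C$. We show that it is also so for two large classes of sets in high dimension. The first consists of the unconditional sets, those invariant under changing the signs of coordinates. For them we obtain bounds that are free of $p$. The second class consists of random polytopes.

\begin{thm}\label{thm:polyintro}
Let $\C$ be the symmetric convex hull of $k$ independent uniform unit vectors in $\R^p$, where $p^2\le k\le e^{p/20}$. With probability $1-o(1)$ as $p\to\infty$, we have $G_\C=\Theta(\sqrt{\log k})$ and
\[
R^*(\C)=\tilde\Theta\!\left(L\Big(\frac1{n\eps}+\frac{\sqrt{\log k}}{\max\{n\eps,\sqrt p\}}\Big)\right),
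\]
while, for a suitable family of losses, every $\eps^2$-zCDP algorithm has risk $\Omega(L\min\{1,\sqrt{\log k}/(n\eps)\})$.
\end{thm}

Here zCDP is zero-concentrated differential privacy \cite{BS16}. The $\eps^2$-zCDP algorithms include the noisy mirror descent of \cite{TTZ14} and all $\eps$-differentially private algorithms. For example, take $L=\eps=1$, $\delta=n^{-2}$, $p=n^4$ and $k=\lceil e^{n^2}\rceil$. All of these algorithms then have risk $\Omega(1)$, and ours has risk $\tilde O(1/n)$. So the improvement cannot be obtained by analyzing mirror descent more carefully, or by running it on a subset that approximates $\C$. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c||c|c|}
\hline
 & Previous work & \multicolumn{2}{c|}{This work}\\ \hline
Constraint set & $G_\C/(n\eps)$ \cite{TTZ14} & Upper bound & Lower bound\\ \hline\hline
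General & $G_\C/(n\eps)$ & $W_m/(n\eps)$ & $w_m/(n\eps)$ if $\C=-\C$\\ \hline
$\ell_1$ ball & $\sqrt{\log p}/(n\eps)$ & $1/(n\eps)$, free of $p$ & matching\\ \hline
$\ell_q$ ball, $1<q<2$, $p\ge m$ & $p^{1-1/q}/(n\eps)$ & $(n\eps)^{1-2/q}$, free of $p$ & matching\\ \hline
Random polytope, $p\ge m$ & $\sqrt{\log k}/(n\eps)$ & $1/(n\eps)+\sqrt{(\log k)/p}$ & matching\\ \hline
\end{tabular}
\caption{Risk bounds for $L=1$, omitting powers of $\log(n/\delta)$ and constants depending on $q$. Powers of $\log p$ are omitted only in the first and last rows.}\label{tab}
\end{table}

Our algorithm works in rounds. In each round it holds a secret point of small sensitivity and publishes a noisy encoding of it. It then denoises the encoding \emph{using the secret point itself}. The result is still secret, but given the published value its sensitivity has dropped by a constant factor. After logarithmically many rounds the sensitivity is so small that noise in all $p$ directions is harmless. The main work is to show that accurate denoisers exist. We do this by duality. An obstruction would be a reversible random walk on $\C$ that keeps moving in new directions, and such a walk gives the observer a good measurement strategy.

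The results have three limitations. The denoisers are defined on nets of $\C$, so the algorithm is not efficient. When $W_m$ is of the same order as $G_\C$, our bound exceeds the informal bound of \cite{TTZ14} by a factor $\log^{3/2}n$. Finally, we do not determine the privacy risk of sets for which $W_m$ is much larger than $w_m$.

\subsection{Related work}

\mypar{Geometry of the constraint set} The closest work is \cite{TTZ14}. Gaussian width bounds were later obtained with random projections \cite{KJ16} and with accelerated methods \cite{WYX17}. Losses that are Lipschitz in other norms are treated in \cite{AFKT21,BGN21,GLLST23}. Those bounds grow with $p$, polynomially so for nonsmooth losses. We know of no earlier bound for general convex Lipschitz losses that passes the zCDP barrier in Theorem~\ref{thm:polyintro}. In query release, Gaussian width and chaining appear in \cite{NTZ13,KN17,BBNS19}. Our lower bound adapts the method of Kattis and Nikolov \cite{KN17}, who locate a cube inside a projection and then use fingerprinting \cite{BUV14,DSSUV15}.

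\mypar{Dimension-free bounds} Dependence on $p$ can be removed or reduced by assumptions on the gradients, such as generalized linear structure \cite{SSTT21}, approximate low rank \cite{Li22} or sparsity \cite{GGKKM24}. We assume only that the losses are Lipschitz. It is well known that $\delta>0$ can remove the dependence on the number of candidates in histogram and selection problems \cite{KKMN09,CHS14}. Theorem~\ref{thm:main} extends this effect to arbitrary convex sets. The adaptive width is a relative of the sequential complexities of \cite{RST15}, with an added constraint on the quadratic variation. In this respect our result resembles the link between private and online classification \cite{BLM20}.

\mypar{Techniques} Solving a sequence of increasingly regularized problems is the localization method of \cite{FKT20}, which builds on output perturbation \cite{CMS11}. Paying for the distance between two executions gradually, while contracting the remainder, is the idea behind privacy amplification by iteration \cite{FMTT18} and asymptotic coupling \cite{HM06}. Dualizing a Lipschitz constraint into a reversible Markov chain, and smoothing along that chain, goes back to Ball \cite{Ball92}. We also use the covariance update of the Kalman filter. To our knowledge, the adaptive width bound and the decoders of Theorem~\ref{thm:decoder} are new.

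\section{Background}

\subsection{Differential Privacy}

Two data sets are \emph{neighbors} if they differ in one record.

\begin{defn}[\cite{DMNS06,DKMMN06,BS16}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private if $\Pr[\A(D)\in S]\le e^\eps\Pr[\A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\A(D)$ and $\A(D')$ is at most $\rho\alpha$.
\end{defn}

We use group privacy for both notions. For data sets that differ in $t$ records, $(\eps,\delta)$-privacy gives the same inequality with parameters $(t\eps,te^{t\eps}\delta)$, and $\rho$-zCDP gives Kullback--Leibler divergence at most $t^2\rho$ \cite{BS16}.

\subsection{Convexity, Gaussian Width, and Adaptive Width}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $B_1,B_2$ for the unit $\ell_1$ and $\ell_2$ balls. The diameter of $\C$ is $\|\C\|_2$, its support function is $h_\C(y)=\max_{\theta\in\C}\ip\theta y$, and $\Pi_\C$ is the Euclidean projection onto $\C$. For a subspace $E$ we put $w_m(\C)=\sup_{\dim E\le m}G_{\Pi_E\C}$. The next two facts are standard.

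\begin{fact}\label{fact:prox}
Let $\theta(D,z)=\argmin_{\theta\in\C}\Ls(\theta;D)+\frac\mu2\|\theta-z\|^2$. For neighbors $D,D'$,
\[\|\theta(D,z)-\theta(D',z')\|\le\|z-z'\|+2L/(\mu n).\]
\end{fact}

This combines the non-expansiveness of proximal maps with the usual sensitivity bound for a strongly convex objective.

\begin{fact}[Gaussian concentration]\label{fact:conc}
For a matrix $A$, a standard Gaussian vector $Z$ and $u\ge1$, we have $\Pr[\|AZ\|>3\sqrt u\,\|A\|_F]\le e^{-u}$.
\end{fact}

\begin{defn}[Adaptive width]\label{def:W}
A \emph{probing scheme with budget $M>0$} is a finite random sequence $u_1,\gamma_1,\dots,u_K,\gamma_K$, with $u_t\in\R^p$, such that each $\gamma_t$ is a standard normal variable independent of everything before it in the sequence, and
\[
\sum_tu_tu_t^\top\preceq I\ \text{ almost surely},\qquad \E\sum_t\|u_t\|^2\le M .
\]
The adaptive width $W_M=W_M(\C)$ is the supremum of $\E\,h_\C(\sum_t\gamma_tu_t)$ over all such schemes.
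\end{defn}

When the $u_t$ are orthonormal, $\gamma_t$ plays the role of the measurement $\ip Z{u_t}$, and $\sum_t\gamma_tu_t$ is the conditional mean of $Z$. The adaptive width is monotone under inclusion of sets and scales linearly with $\C$.

\begin{lem}\label{lem:W}
\begin{enumerate}
\item[(a)] $w_M\le W_M\le G_\C$, with equality when $M\ge p$. Also $W_1\ge\|\C\|_2/3$.
\item[(b)] $W_M$ is nondecreasing in $M$, and $W_M/\sqrt M$ is nonincreasing.
\item[(c)] The quantity $\oW_m=\sum_{i\ge0}2^{-i}W_{4^im}$ satisfies $\oW_m\le2G_\C$ and $\oW_m=O(W_m\log2p)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Probing with a fixed orthonormal basis of a subspace gives $w_M\le W_M$, and $w_p=G_\C$. One probe along a diameter gives $W_1\ge\|\C\|_2/\sqrt{2\pi}$. For the upper bound, let $S=\sum_t\gamma_tu_t$ and $Q=\sum_tu_tu_t^\top$. Put $Z=S+(I-Q)^{1/2}Z'$, where $Z'$ is an independent standard Gaussian vector. Conditioning on one step at a time gives $\E\exp(i\ip aS+\frac12a^\top Qa)=1$ for each $a$. Hence $\E e^{i\ip aZ}=e^{-\|a\|^2/2}$, so $Z$ is standard Gaussian. Jensen's inequality in $Z'$ gives $\E h_\C(S)\le\E h_\C(Z)$.

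(b) The first claim is immediate. For the second, let $M<M'$ and multiply the vectors of a scheme with budget $M'$ by $\sqrt{M/M'}$.

(c) The first bound follows from (a). By (b) every term is at most $W_m$, and by (a) the terms decay geometrically once $4^im\ge p$.
\end{proof}

\section{Private Localization and the Adaptive Width of $\C$}

\subsection{Private Localization with Local Decoders}

We first describe the denoisers. A secret point $x$ is published as $Y=\phi(x)+\text{noise}$. It is then replaced by $f(x)+H(x)(Y-\phi(x))$, an affine function of $Y$ whose coefficients depend on $x$.

\begin{defn}[Local decoder]\label{def:decoder}
Let $\Omega\subseteq\C$ be finite. An $(r,s,M)$-decoder on $\Omega$ is a triple of maps $\phi:\Omega\to\R^{p'}$, $f:\Omega\to\R^p$ and $H:\Omega\to\R^{p\times p'}$, for some $p'$, such that for all $x,y\in\Omega$ with $\|x-y\|\le r$,
\begin{align}
\|\phi(y)-\phi(x)\|^2&\le16r^2,\tag{D1}\\
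\|f(y)-f(x)-H(x)(\phi(y)-\phi(x))\|^2+s^2\|H(y)-H(x)\|_F^2&\le r^2/2500,\tag{D2}\\
\|f(x)-x\|^2+s^2\|H(x)\|_F^2&\le4\cdot10^6s^2M.\tag{D3}
\end{align}
\end{defn}

Condition (D1) makes $Y$ private, (D2) reduces the sensitivity, and (D3) bounds the error. If $M\ge p$, the \emph{trivial decoder} $\phi(x)=f(x)=x$, $H(x)=I$ satisfies all three. The following theorem is proved in Section~\ref{sec:decoder}.

\begin{thm}[Existence of decoders]\label{thm:decoder}
Let $M>0$, $s=3W_M(\C)/M$ and $0<r\le s/1000$. Then every finite $\Omega\subseteq\C$ has an $(r,s,M)$-decoder.
\end{thm}

Algorithm~\ref{alg} uses one decoder in each round. Its parameters are
\[
j_0=\lceil\log_4m\rceil,\quad J=\max\{j_0,\lceil\log_4p\rceil\},\quad\Lambda=\log(8n/\delta),\quad\kappa=1000\Lambda\sqrt{j_0+2}/\eps,
\]
and, for $0\le j\le J$,
\begin{gather*}
s_j=\frac{3W_{4^j}}{4^j},\qquad\sigma_j=\kappa\,2^{\max\{0,j-j_0\}},\qquad r_j=\frac{s_j}{\sigma_j},\qquad\mu_j=\frac{8L}{nr_j},\\
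\Lambda_j=\log(2^{j+2}/\delta),\qquad\xi_j=\frac{s_j}{3\sqrt{\Lambda_j}}.
\end{gather*}
By Lemma~\ref{lem:W}(b) we have $s_{j+1}\ge s_j/4$, and so $r_{j+1}\ge r_j/8$. Since $\sigma_j\ge1000$, the decoders required below exist. They do not depend on the data.

\begin{algorithm}[htb]
\caption{$\A_{\sf Local}$: Private Localization with Local Decoders}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data set $D$, convex set $\C$, Lipschitz constant $L$, privacy parameters $(\eps,\delta)$.
\STATE For each $j\le J$, fix a finite $(r_j/4)$-net $\Omega_j\subseteq\C$ and an $(r_j,s_j,4^j)$-decoder $(\phi_j,f_j,H_j)$ on $\Omega_j$. For $j=J$ use the trivial decoder. Fix any $z_{-1}\in\C$.
\FOR{$j=0$ to $J$}
\STATE $\theta_j\leftarrow\argmin_{\theta\in\C}\Ls(\theta;D)+\frac{\mu_j}2\|\theta-z_{j-1}\|^2$.
\STATE $x_j\leftarrow$ the point of $\Omega_j$ nearest to $\theta_j$, with ties broken in a fixed order.
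\STATE $Y_j\leftarrow\phi_j(x_j)+\xi_jZ_j$, where $Z_j$ is a fresh standard Gaussian vector.
\STATE $z_j\leftarrow\Pi_\C\big(f_j(x_j)+H_j(x_j)(Y_j-\phi_j(x_j))\big)$.
\ENDFOR
\STATE Output $\theta^{priv}=z_J=\Pi_\C(Y_J)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private.
\end{thm}

\begin{proof}
The output is a function of $Y=(Y_0,\dots,Y_J)$, so it suffices to show that $Y$ is private. Fix neighbors $D,D'$ and draw $Y$ by running the algorithm on $D$. The points $z_{j-1},\theta_j,x_j$ are deterministic functions of the data set and of $Y_0,\dots,Y_{j-1}$. Let $z'_{j-1},\theta'_j,x'_j$ be the values of these functions on $D'$ and the \emph{same} $Y$. Let $\mathcal G_j$ be the event $\|x_j-x_j'\|\le r_j$. It is determined by $Y_0,\dots,Y_{j-1}$.

By Fact~\ref{fact:prox} and the choice of $\mu_j$ and $\Omega_j$,
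\begin{equation}\label{eq:sens}
\|x_j-x'_j\|\le\|z_{j-1}-z'_{j-1}\|+3r_j/4 .
\end{equation}
In particular $\mathcal G_0$ always holds. Now condition on $Y_0,\dots,Y_{j-1}$, and suppose that $\mathcal G_j$ holds. Before the projection onto $\C$, the difference between $z_j$ and $z_j'$ is
\[
\big[f_j(x_j)-f_j(x'_j)-H_j(x'_j)(\phi_j(x_j)-\phi_j(x'_j))\big]+\xi_j\big(H_j(x_j)-H_j(x'_j)\big)Z_j .
\]
By Fact~\ref{fact:conc}, except with probability $e^{-\Lambda_j}=2^{-j-2}\delta$, the last term has norm at most $s_j\|H_j(x_j)-H_j(x'_j)\|_F$. In that case (D2) gives
\[
\|z_j-z'_j\|\le\sqrt2\,r_j/50\le r_j/32\le r_{j+1}/4,
\]
and $\mathcal G_{j+1}$ follows from \eqref{eq:sens}. Hence all the events $\mathcal G_j$ hold with probability at least $1-\delta/2$.

Put $a_j=(\phi_j(x_j)-\phi_j(x'_j))/\xi_j$. The logarithm of the ratio of the densities of $Y$ under $D$ and $D'$ is
\begin{equation}\label{eq:loss}
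\sum_j\Big(\ip{a_j}{Z_j}+\tfrac12\|a_j\|^2\Big).
\end{equation}
Let $\tilde a_j=a_j\one_{\mathcal G_j}$, which is determined before $Z_j$ is drawn. By (D1), $\|\tilde a_j\|\le4r_j/\xi_j=12\sqrt{\Lambda_j}/\sigma_j$. We have $\Lambda_j\le\Lambda$ for $j\le j_0$, and $\Lambda_{j_0+i}\le2^i\Lambda$. Therefore, always,
\[
\sum_j\|\tilde a_j\|^2\le\frac{144\Lambda(j_0+2)}{\kappa^2}\le\frac{\eps^2}{8\Lambda}.
\]
The Chernoff bound for conditionally Gaussian sums gives $\Pr[\sum_j\ip{\tilde a_j}{Z_j}>\eps/2]\le e^{-\Lambda}\le\delta/2$. So \eqref{eq:loss} is at most $\eps$ with probability at least $1-\delta$, which implies $(\eps,\delta)$-privacy.
\end{proof}

\begin{remark}
The algorithm adds only Gaussian noise, but the sensitivity of round $j$ is small only with high probability over the earlier rounds. This is how it avoids the lower bound for zCDP.
\end{remark}

\begin{thm}[Utility guarantee]\label{thm:utility}
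Algorithm~\ref{alg} satisfies
\[
R(\A_{\sf Local})=O\!\left(\frac L{n\eps}\Big(W_m\log^{3/2}n\,\log(n/\delta)+\oW_m\Big)\right).
\]
\end{thm}

Together with Lemma~\ref{lem:W}(c) and Theorem~\ref{thm:privacy}, this proves Theorem~\ref{thm:main}.

\begin{proof}
Write $\Ls(\theta)$ for $\Ls(\theta;D)$. Since $\xi_j\le s_j$, condition (D3) gives $\E\|z_j-x_j\|^2=O(4^js_j^2)$. Also $\|x_j-\theta_j\|\le r_j\le s_j$. Hence
\begin{equation}\label{eq:move}
\E\|z_j-\theta_j\|^2=O(4^js_j^2).
\end{equation}
Comparing $\theta_0$ with a minimizer of $\Ls$, and using $s_0\ge\|\C\|_2$, we get
\[
\Ls(\theta_0)-\min_\C\Ls\le\frac{\mu_0}2\|\C\|_2^2\le\frac{4L\kappa s_0}n=O\Big(\frac{L\kappa W_m}n\Big).
\]
For $j<j_0$, compare $\theta_{j+1}$ with $\theta_j$ in the problem that defines $\theta_{j+1}$. Here $\mu_{j+1}\le32L\kappa/(ns_j)$ and $4^j\le m$, so \eqref{eq:move} gives
\[
\E[\Ls(\theta_{j+1})-\Ls(\theta_j)]\le\frac{\mu_{j+1}}2\E\|z_j-\theta_j\|^2=O\Big(\frac{L\kappa4^js_j}n\Big)=O\Big(\frac{L\kappa W_m}n\Big).
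\]
For $j=j_0+i\le J$, the Lipschitz condition, \eqref{eq:move} and Lemma~\ref{lem:W}(b) give
\[
\E[\Ls(z_j)-\Ls(\theta_j)]=O(L2^js_j)=O\Big(\frac{LW_{4^j}}{2^j}\Big)=O\Big(\frac{L\,2^{-i}W_{4^im}}{\sqrt m}\Big).
\]
Moreover $\Ls(\theta_{j+1})\le\Ls(z_j)$ for $j<J$, because $z_j\in\C$ is the center of the regularizer. Adding these estimates bounds the risk by $O((j_0+1)L\kappa W_m/n+L\oW_m/\sqrt m)$.
\end{proof}

\subsection{Instantiation for Various Constraint Sets}\label{sec:inst}

The Gaussian width of a polytope is controlled by the number of its vertices. The adaptive width is controlled by the number of vertices that can correlate with a single direction.

\begin{lem}\label{lem:cap}
Let $V\subseteq B_2$ be finite and $\C\subseteq\operatorname{conv}(V\cup-V)$. Suppose that for every unit vector $z$, at most $A\ge1$ points $v\in V$ have $|\ip zv|>\alpha$. Then for all $M\ge1$,
\[
W_M(\C)\le2\alpha\sqrt M+O\big(\sqrt{\log(2AM)}\big).
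\]
\end{lem}

\begin{proof}
Take a probing scheme with budget $M$. After adding independent Brownian bridges, we may write $\gamma_t=B_t-B_{t-1}$ for a Brownian motion $B$. Then $S_a=\int_0^au_{\lceil b\rceil}\,dB_b$ is a continuous martingale on $[0,K]$ that ends at $\sum_t\gamma_tu_t$. Call $v$ \emph{active} at time $b$ if $|\ip{S_b}v|>\alpha\|S_b\|$, and put
\[
N_v(a)=\int_0^a\one[v\text{ is active at time }b]\,\ip{u_{\lceil b\rceil}}v\,dB_b .
\]
Every $v$ is inactive at time $0$. After the last time at which $v$ is inactive, $\ip{S_a}v-N_v(a)$ has constant quadratic variation, and so is constant. Thus
\[
|\ip{S_K}v|\le\alpha\max_a\|S_a\|+2\max_a|N_v(a)|.
\]
Doob's inequality gives $\E\max_a\|S_a\|\le2\sqrt M$. Let $q_v$ be the total quadratic variation of $N_v$. Then $q_v\le\sum_t\ip{u_t}v^2\le1$. At most $A$ points are active at any time, so $\sum_v\E q_v\le AM$. The probability that $|N_v|$ reaches $1$ is at most $\E q_v$. Conditionally on reaching $1$, it later moves by more than $x$ with probability at most $2e^{-x^2/2}$, because $q_v\le1$. Therefore $\Pr[\max_{v,a}|N_v(a)|>1+x]\le2AMe^{-x^2/2}$. Integrating this tail proves the lemma.
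\end{proof}

\mypar{For polytopes} Under the hypothesis of Lemma~\ref{lem:cap}, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:poly}
R^*(\C)=\tilde O\Big(L\Big(\alpha+\frac{\sqrt{\log2A}}{n\eps}\Big)\Big).
\end{equation}
The choice $\alpha=0$, $A=|V|$ recovers the Gaussian width bound for polytopes. For $\alpha>0$ the total number of vertices plays no role.

\mypar{For the $\ell_1$ ball and the simplex} A unit vector has at most $M$ coordinates larger than $M^{-1/2}$ in absolute value. Hence $W_M(B_1)=O(\sqrt{\log2M})$ and $\oW_m(B_1)=O(\sqrt{\log m})$. For every convex $\C\subseteq B_1$, in every dimension, Theorem~\ref{thm:utility} gives
\begin{equation}\label{eq:l1}
R^*(\C)=O\Big(\frac{L\log^2n\,\log(n/\delta)}{n\eps}\Big).
\end{equation}

\mypar{For unconditional sets} Let $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ be the absolute values of the coordinates of $\theta$, padded with zeros, and define
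\[
K_m(\C)=\max_{\theta\in\C}\Big(\sum_{i\le m}\theta_{(i)}+\sqrt m\Big(\sum_{i>m}\theta_{(i)}^2\Big)^{1/2}\Big).
\]
If $\C$ is unconditional, then keeping the $m$ largest coordinates of any $\theta\in\C$ gives a point of $\C\cap K_mB_1$ within distance $K_m/\sqrt m$ of $\theta$. We run the algorithm on this subset and rescale \eqref{eq:l1}, which gives
\begin{equation}\label{eq:uncond}
R^*(\C)=O\Big(\frac{LK_m(\C)\log^2n\,\log(n/\delta)}{n\eps}\Big).
\end{equation}
For the $\ell_q$ ball with $1\le q\le2$ and $p\ge m$, we have $K_m=\Theta(m^{1-1/q})$. The same subset argument can be combined with a Gaussian width bound at the cost of powers of $\log p$. For unconditional sets, then, what we gain is complete independence of the dimension.

\section{Construction of Local Decoders}\label{sec:decoder}

We now prove Theorem~\ref{thm:decoder}. Dividing $\C$, $r$ and $s$ by $r$, we may assume that $r=1$ and $s=3W_M/M\ge1000$. Put $T=10^6s^2M$. An \emph{edge} is an ordered pair $(x,y)$ of distinct points of $\Omega$ with $\|x-y\|\le1$. For a function $g$ on $\Omega$ we write $\partial g=g(y)-g(x)$ on the edge $(x,y)$. We first construct a decoder that works on average, and then pass to the worst case by convexity.

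\subsection{Decoders for a Weighted Graph}

\begin{lem}\label{lem:avg}
Let $\nu$ be a strictly positive probability distribution on $\Omega$. Let $\lambda(x,y)=\lambda(y,x)\ge0$ be edge weights of total mass at most $1$. Then there are $g:\Omega\to\R^p$ and $H:\Omega\to\R^{p\times p}$ with
\begin{gather}
\sum_{x,y}\lambda\|\partial g\|^2\le\frac32,\qquad\sum_x\nu(x)\|g(x)-x\|^2\le\frac{3T}4,\label{eq:avg1}\\
\sum_{x,y}\lambda\Big(\|(I-H(x))\partial g\|^2+s^2\|\partial H\|_F^2\Big)+\frac{2s^2}T\sum_x\nu(x)\|H(x)\|_F^2\le10^{-5}.\label{eq:avg2}
\end{gather}
\end{lem}

\begin{proof}
\mypar{Step 1 (Smoothing along a random walk)} Let $g$ minimize the smooth coercive function
\[
\sum_x\nu(x)\|g(x)-x\|^2+T\sum_{x,y}\lambda\Big(\tfrac12\|\partial g\|^2+\tfrac14\|\partial g\|^4\Big).
\]
The identity map has value at most $3T/4$. This gives \eqref{eq:avg1}, and also
\begin{equation}\label{eq:four}
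\sum_{x,y}\lambda\|\partial g\|^4\le3 .
\end{equation}
Put $c(x,y)=\lambda(x,y)(1+\|\partial g\|^2)$ on edges, and $c=0$ on other pairs. The optimality condition is
\[
\nu(x)(g(x)-x)=T\sum_yc(x,y)(g(y)-g(x)).
\]
Define a Markov kernel by $P(x,y)=\eta\,c(x,y)/\nu(x)$ for $y\ne x$, where $\eta>0$ is small enough that $P(x,x)\ge1/2$ for all $x$. Then $P$ is reversible with respect to $\nu$, and its spectrum lies in $[0,1]$. Let $\beta=T/(T+\eta)$, so that
\begin{equation}\label{eq:beta}
\beta\eta=T(1-\beta).
\end{equation}
The optimality condition now reads $g(x)=(1-\beta)x+\beta(Pg)(x)$. Consequently, if $(X_t)$ is the chain with kernel $P$ and $\tau$ is an independent time with $\Pr[\tau\ge t]=\beta^t$ for $t\ge0$, then
\begin{equation}\label{eq:kill}
g(x)=\E[X_\tau\mid X_0=x].
\end{equation}

\mypar{Step 2 (A probing scheme)} We generate the chain as follows. Start with $X_0\sim\nu$ and $Q_0=0$. At step $t\ge0$, draw two independent candidates $X_t^+,X_t^-$ from $P(X_t,\cdot)$, and set
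\[
d_t=g(X_t^+)-g(X_t^-),\qquad a_t=d_t^\top(I-Q_t)d_t,\qquad u_t=\frac{(I-Q_t)d_t}{\sqrt{s^2+a_t}},\qquad Q_{t+1}=Q_t+u_tu_t^\top.
\]
Then draw a fresh standard normal $\gamma_t$. Let $X_{t+1}=X_t^+$ if $\gamma_t>0$, and $X_{t+1}=X_t^-$ otherwise. Given the history before step $t$, the law of $X_{t+1}$ is $P(X_t,\cdot)$, so the chain is stationary. If $Q_t\preceq I$, then the Cauchy--Schwarz inequality for the form $I-Q_t$ gives $u_tu_t^\top\preceq I-Q_t$. By induction, $0\preceq Q_t\preceq I$ for all $t$. Put
\[
b_t=\ip{u_t}{d_t}=\frac{a_t}{\sqrt{s^2+a_t}},\qquad\text{so that}\qquad\|u_t\|^2\le\frac{a_t}{s^2+a_t}\le\frac{b_t}s .
\]
We claim that
\begin{equation}\label{eq:gain}
B:=\sum_{t\ge0}\beta^{t+1}\E b_t\le sM .
\end{equation}
Let $B_K$ be the sum of the first $K$ terms. The vectors $\one[\tau>t]u_t$ and the variables $\gamma_t$, for $t<K$, form a probing scheme with budget $B_K/s$. Let $S=\sum_{t<K}\one[\tau>t]\gamma_tu_t$. Given $\tau>t$ and the history through step $t$, the mean of $X_\tau$ is $g(X_{t+1})$, by \eqref{eq:kill}. Given the history up to and including the two candidates, the mean of $\gamma_tg(X_{t+1})$ is $d_t/\sqrt{2\pi}$. Since $X_\tau\in\C$, we obtain
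\[
W_{B_K/s}\ge\E\ip S{X_\tau}=\sum_{t<K}\beta^{t+1}\E[\gamma_t\ip{u_t}{g(X_{t+1})}]=\frac{B_K}{\sqrt{2\pi}}.
\]
If $B_K>sM$, then Lemma~\ref{lem:W}(b) gives $W_{B_K/s}\le W_MB_K/(sM)=B_K/3$. This is impossible because $\sqrt{2\pi}<3$. Letting $K\to\infty$ proves \eqref{eq:gain}.

\mypar{Step 3 (The candidates for $H$)} Define $H_t(x)=\E[Q_t\mid X_t=x]$, so that $0\preceq H_t(x)\preceq I$. The three quantities in \eqref{eq:avg2} are
\[
\mathcal R_t=\sum_{x,y}\lambda\|(I-H_t(x))\partial g\|^2,\qquad\mathcal E_t=\sum_{x,y}\lambda\|\partial H_t\|_F^2,\qquad\mathcal N_t=\sum_x\nu(x)\|H_t(x)\|_F^2 .
\]
We bound their averages over $t$ with the weights $(1-\beta)\beta^t$, which we denote by $\bar{\mathcal R}$, $\bar{\mathcal E}$ and $\bar{\mathcal N}$.

Fix an edge $(x,y)$. Consider the event that $X_t=x$, one candidate is $x$, and the other is $y$. It has probability $2\nu(x)P(x,x)P(x,y)\ge\eta\lambda(x,y)$, and these events are disjoint for different edges. On this event $d_t=\pm\partial g$. The candidates are independent of $Q_t$ given $X_t$, so the conditional mean of $Q_t$ is $H_t(x)$. If $\|\partial g\|\le s$, then $a_t\le s^2$ and $b_t\ge a_t/(\sqrt2s)$. The conditional mean of $b_t$ is then at least
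\[
\frac{\partial g^\top(I-H_t(x))\partial g}{\sqrt2s}\ge\frac{\|(I-H_t(x))\partial g\|^2}{\sqrt2s}.
\]
By \eqref{eq:four}, the edges with $\|\partial g\|>s$ contribute at most $3/s^2$ to $\mathcal R_t$. Thus $\mathcal R_t\le\sqrt2s\,\E b_t/\eta+3/s^2$, and \eqref{eq:beta} gives
\begin{equation}\label{eq:res}
\bar{\mathcal R}\le\frac{\sqrt2sB}T+\frac3{s^2}.
\end{equation}

Next, let $\ip\cdot\cdot_\nu$ be the Frobenius inner product averaged over $\nu$. Given $X_t$, the state $X_{t+1}$ is independent of $Q_t$. So reversibility gives $\E[Q_t\mid X_{t+1}=y]=(PH_t)(y)$, and
\[
H_{t+1}=PH_t+U_t,\qquad\text{where }U_t(y)=\E[u_tu_t^\top\mid X_{t+1}=y]\succeq0 .
\]
Since $H_{t+1}+PH_t\preceq2I$ at every point,
\[
\mathcal N_{t+1}-\|PH_t\|_\nu^2=\ip{U_t}{H_{t+1}+PH_t}_\nu\le2\E\|u_t\|^2\le\frac{2\E b_t}s .
\]
Since the spectrum of $P$ lies in $[0,1]$,
\[
\mathcal N_t-\|PH_t\|_\nu^2\ge\ip{H_t}{(I-P)H_t}_\nu=\frac\eta2\sum_{x,y}c\,\|\partial H_t\|_F^2\ge\frac\eta2\mathcal E_t .
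\]
Combining the last two displays gives $\frac\eta2\mathcal E_t+\mathcal N_{t+1}-\mathcal N_t\le2\E b_t/s$. Multiply by $\beta^{t+1}$ and sum over $t$. The sequence $\mathcal N_t$ is bounded and $\mathcal N_0=0$, so $\sum_t\beta^{t+1}(\mathcal N_{t+1}-\mathcal N_t)=\bar{\mathcal N}$. Using \eqref{eq:beta} again,
\begin{equation}\label{eq:energy}
\frac T2\bar{\mathcal E}+\bar{\mathcal N}\le\frac{2B}s .
\end{equation}
Finally, \eqref{eq:gain}, \eqref{eq:res} and \eqref{eq:energy} yield
\[
\bar{\mathcal R}+s^2\bar{\mathcal E}+\frac{2s^2}T\bar{\mathcal N}\le\frac{(4+\sqrt2)sB}T+\frac3{s^2}\le\frac{6s^2M}T+\frac3{s^2}\le9\cdot10^{-6}.
\]
Hence some $H_t$ satisfies \eqref{eq:avg2}.
\end{proof}

\subsection{From Weighted Graphs to the Worst Case}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
To each triple $(\phi,f,H)$ associate the vector of ratios of the left side to the right side in (D1) and (D2), for all edges, and in (D3), for all points. Let $\mathcal K$ be the set of vectors that are coordinatewise at least the ratio vector of some triple.

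The set $\mathcal K$ is convex. Given two triples and $a\in[0,1]$, take
\[
\phi=\big(\sqrt a\,\phi_1,\sqrt{1-a}\,\phi_2\big),\qquad f=af_1+(1-a)f_2,\qquad H=\big[\sqrt a\,H_1\ \ \sqrt{1-a}\,H_2\big].
\]
Then $H\,\partial\phi=aH_1\partial\phi_1+(1-a)H_2\partial\phi_2$. By convexity of the squared norm, each ratio of the new triple is at most the corresponding convex combination of the old ratios.

Suppose that there is no decoder. Then $\mathcal K$ is disjoint from the convex set of vectors whose coordinates are all at most $1$. A separating hyperplane gives nonnegative weights on the constraints, summing to $1$, under which every triple has average ratio at least $1$. Let $\omega_1(x,y)$, $\omega_2(x,y)$ and $\omega_3(x)$ be the weights of (D1), (D2) and (D3). Let $\lambda(x,y)$ be the average of $\omega_1+\omega_2$ over $(x,y)$ and $(y,x)$. Let $\nu$ be a strictly positive distribution with $\nu\ge\omega_3/2$. Then $\omega_1,\omega_2\le2\lambda$ and $\omega_3\le2\nu$.

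Apply Lemma~\ref{lem:avg}, and take the triple $(g,g,H)$. The right side of (D3) equals $4T$, so the average ratio of this triple is at most
\[
2\left(\frac{3/2}{16}+2500\cdot10^{-5}+\frac{3T/4+10^{-5}T/2}{4T}\right)<1 .
\]
This is a contradiction.
\end{proof}

\section{Lower Bounds and Near Optimality}

\subsection{A Lower Bound from the Projection Width}

We combine two known arguments, following \cite{KN17}, and include both proofs. The first is the fingerprinting bound for a cube \cite{BUV14,BST14}, in the style of \cite{DSSUV15}.

\begin{lem}\label{lem:cube}
Let $e_1,\dots,e_l$ be orthonormal, with $l\le m$. Suppose that the image of $\C$ under $\theta\mapsto(\ip\theta{e_i})_{i\le l}$ contains $[-a,a]^l$. Then $R^*(\C)=\Omega(Lal/(n\eps))$.
\end{lem}

\begin{proof}
Give a record $x\in\{\pm1\}^l$ the loss $\frac L{\sqrt l}\sum_i|\ip\theta{e_i}-ax_i|$, which is convex and $L$-Lipschitz. Also allow a null record with zero loss. Let $t=\lfloor1/\eps\rfloor$. Form a data set from $t$ copies of each of $x^1,\dots,x^r$, padded with null records, and let $\bar x$ be the mean of the $x^j$. For the output $\theta$, let $F_i$ be $\ip\theta{e_i}/a$ clipped to $[-1,1]$. Clipping only lowers the loss, so the excess risk is at least
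\begin{equation}\label{eq:excess}
\frac{rt}n\cdot\frac{La}{\sqrt l}\big(\|\bar x\|_1-\ip F{\bar x}\big).
\end{equation}
By group privacy, $F$ is $(1,\delta')$-private in each $x^j$, where $\delta'=e/(n\eps)\le1/2$.

If $l<54^2$, it is enough to treat $l=r=1$. Write $\E_\pm$ for the expectation when $x^1=\pm1$. Privacy gives $\E_-[1-F]\le e\,\E_+[1-F]+1$. Hence $\E_+[1-F]+\E_-[1+F]\ge1/e$, and \eqref{eq:excess} has mean $\Omega(La/(n\eps))$ on one of the two inputs.

Otherwise take $r=\lfloor\sqrt l/54\rfloor$, so that $rt\le n$. Draw $\mu$ uniformly from $[-1,1]^l$. Given $\mu$, draw the $x^j$ independently, with independent coordinates and mean $\mu$. Differentiating the product law gives
\[
\sum_j\E[F_i(x^j_i-\mu_i)\mid\mu]=(1-\mu_i^2)\,\frac{\partial}{\partial\mu_i}\E[F_i\mid\mu].
\]
Integration by parts then yields $\sum_j\E\ip F{x^j-\mu}=2\E\ip F\mu$. If $F'$ is computed with $x^j$ replaced by an independent copy, then $\E\ip{F'}{x^j-\mu}^2\le l$. Privacy, applied to the positive part of the inner product, therefore gives $\E\ip F{x^j-\mu}\le e\sqrt l+2l\delta'\le9\sqrt l$. Thus
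\[
\E\ip F{\bar x}=\Big(\frac12+\frac1r\Big)\sum_j\E\ip F{x^j-\mu}\le\frac{27}2r\sqrt l\le\frac l4 .
\]
On the other hand, $\E\|\bar x\|_1\ge\E\|\mu\|_1=l/2$. Substituting in \eqref{eq:excess} finishes the proof.
\end{proof}

The second argument is a form of the Milman--Pisier theorem \cite{MP87}, proved as in \cite{KN17}. It uses two classical facts about a symmetric convex body $K\subseteq\R^l$ with polar $K^\circ$; see \cite{Pis89}.
\begin{itemize}
\item \emph{The $MM^*$ estimate.} There is a positive definite matrix $A$ with $G_{AK}\,G_{(AK)^\circ}=O(l\log2l)$.
\item \emph{The low $M^*$ estimate.} There is a subspace $F$ with $\dim F\ge l/2$ and $K\cap F\subseteq O(G_K/\sqrt l)B_2$.
\end{itemize}

\begin{lem}\label{lem:MP}
Let $K\subseteq\R^l$ be compact, convex and symmetric. Let $b(K)$ be the supremum of $b\sqrt{\dim F}$ over subspaces $F$ and radii $b$ with $\Pi_FK\supseteq bB_2\cap F$. Then $G_K=O(b(K)\log^22l)$.
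\end{lem}

\begin{proof}
We may assume that $K$ is full-dimensional. Take $A$ from the $MM^*$ estimate, scaled so that a median eigenvalue equals $1$. Let $E_1$ and $E_2$ be spanned by the eigenvectors with eigenvalue at least $1$ and at most $1$, respectively. Both have dimension at least $l/2$. Linear contractions do not increase Gaussian width, so $G_{\Pi_{E_1}K}\le G_{AK}$ and $G_{\Pi_{E_2}K^\circ}\le G_{(AK)^\circ}$.

Apply the low $M^*$ estimate to $\Pi_{E_2}K^\circ$. It gives $F\subseteq E_2$ with $\dim F\ge l/4$ and $K^\circ\cap F\subseteq O(G_{(AK)^\circ}/\sqrt l)B_2$. Taking polars in $F$ gives $b(K)=\Omega(l/G_{(AK)^\circ})$. Hence $G_{\Pi_{E_1}K}=O(b(K)\log2l)$. Now $G_K\le G_{\Pi_{E_1}K}+G_{\Pi_{E_1^\perp}K}$, the space $E_1^\perp$ has dimension at most $l/2$, and $b(\cdot)$ does not increase under projections. Repeating the argument at most $1+\log_2l$ times proves the lemma.
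\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerintro}]
Apply Lemma~\ref{lem:MP} to a projection of $\C$ that has dimension at most $m$ and width at least $w_m/2$. We obtain a projection of dimension $l\le m$ that contains a ball of radius $b$, where $b\sqrt l=\Omega(w_m/\log^2m)$. This ball contains a cube as in Lemma~\ref{lem:cube}, with $a=b/\sqrt l$.
\end{proof}

\subsection{Nearly Optimal Risk for Unconditional Sets and Random Polytopes}

\begin{cor}[Unconditional sets]
For every unconditional $\C$, in every dimension,
\[
\Omega\Big(\frac{LK_m(\C)}{n\eps\log^2n}\Big)\le R^*(\C)\le O\Big(\frac{LK_m(\C)\log^2n\,\log(n/\delta)}{n\eps}\Big).
\]
\end{cor}

\begin{proof}
By \eqref{eq:uncond} and Theorem~\ref{thm:lowerintro}, it suffices to show that $w_m=\Omega(K_m)$. We use the blocking argument of \cite{MS90}. Fix $\theta\in\C$ and at most $m$ disjoint sets of coordinates $I$. Projecting onto the span of the restrictions $\theta_I$ and using unconditionality gives $w_m\ge\sqrt{2/\pi}\sum_I\|\theta_I\|$. Singleton sets give $w_m=\Omega(\sum_{i\le m}\theta_{(i)})$.

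Let $t^2=\sum_{i>m}\theta_{(i)}^2$. If $\theta_{(m)}\ge t/\sqrt m$, the last sum is already at least $\sqrt m\,t$. Otherwise, group the coordinates beyond the $m$ largest greedily into sets of squared norm in $[t^2/m,2t^2/m)$, leaving a remainder of squared norm below $t^2/m$. This produces between $m/2$ and $m$ sets, so $w_m=\Omega(\sqrt m\,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyintro}]
Let $V$ be the set of $k$ random vectors, and put $\zeta=\sqrt{(\log k)/p}$. We use the standard estimates for a uniform unit vector $v$ and a fixed unit vector $z$. Namely, $\Pr[\ip zv>t]\le e^{-pt^2/2}$ for $t\ge0$, and $\Pr[\ip zv>t]\ge c_1e^{-c_2pt^2}$ for $0\le t\le1/2$, with absolute constants $c_1,c_2>0$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] \emph{The hypothesis of Lemma~\ref{lem:cap} holds with $\alpha=6\zeta$ and $A=p$.} Otherwise, some point $z$ of a fixed $3\zeta$-net of the sphere has $|\ip zv|>3\zeta$ for $p$ of the vectors. For large $p$ the net can be taken to have at most $k^p$ points. The probability of this is then at most $k^p\cdot k^p\cdot(2k^{-9/2})^p$.
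\item[(ii)] \emph{$\C\supseteq c\zeta B_2$ for an absolute constant $c>0$.} For small $c$ and large $p$ we have $\Pr[\ip zv>2c\zeta]\ge k^{-1/4}$. So a fixed $z$ has $h_\C(z)\le2c\zeta$ with probability at most $\exp(-k^{3/4})\le\exp(-p^{3/2})$. Take a union bound over a $c\zeta$-net, which has $e^{O(p\log p)}$ points, and use that $h_\C$ is $1$-Lipschitz.
\item[(iii)] \emph{The points of $V$ are at pairwise distance at least $1$.} This fails with probability at most $k^2e^{-p/8}$.
\end{enumerate}
The bound on the maximum of $2k$ Gaussians, together with (ii), gives $G_\C=\Theta(\sqrt{\log k})$. By (i) and \eqref{eq:poly}, $R^*(\C)=\tilde O(L(\zeta+1/(n\eps)))$. Since $W_m\le G_\C$, we also have $R^*(\C)=\tilde O(L\sqrt{\log k}/(n\eps))$. These two bounds give the stated upper bound.

For the lower bound, apply Lemma~\ref{lem:cube} twice. The choice $l=a=1$, along a vector of $V$, gives $\Omega(L/(n\eps))$. By (ii) we may also take $l=\min\{m,p\}$ and $a=c\zeta/\sqrt l$. This gives $\Omega(L\sqrt{\log k}/\max\{n\eps,\sqrt p\})$.

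The zCDP bound is a packing argument, as in \cite{BS16}. Let $t=\min\{n,\lfloor\sqrt{\log k}/(2\eps)\rfloor\}$, which is at least $1$ for large $p$. For $v\in V$, let $D_v$ consist of $t$ records with loss $L\|\theta-v\|$, padded with null records. For an $\eps^2$-zCDP algorithm, the outputs on any two of these data sets have Kullback--Leibler divergence at most $t^2\eps^2\le(\log k)/4$. By Fano's inequality and (iii), there is a $v$ for which the output on $D_v$ is at distance at least $1/2$ from $v$ with probability at least $1/2$. The risk is therefore at least $Lt/(4n)$.
\end{proof}

\end{document}
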